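\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\T}{\mathcal T}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\cnn}{\mathbf{CNN}}
\newcommand{\rescnn}{\mathbf{resCNN}}
\newcommand{\eqcnn}{\mathbf{eqCNN}}
\newcommand{\eqrescnn}{\mathbf{eqresCNN}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[A short proof of the UAP of fully CNN]{On a Short Proof of Universal
Approximation by Deep Fully Convolutional Neural Networks}
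\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Lin and Shen showed that deep fully convolutional ReLU networks with kernels
of size two approximate every shift invariant function in $L^p$, using one channel
with residual connections or two channels without them. We give a short,
self-contained proof: round the input, apply one convolution that stores the whole
image in each pixel, and read off the output from a scalar table. We also give a
short proof that the kernel size cannot be lowered. The remaining assertion of
their theorem, that non-residual networks need two channels, turns out to be false
in $L^p$. We prove it for the uniform norm, and we show that with sum or max
pooling one channel is universal in $L^p$ whenever the input has at least two
entries.
\end{abstract}
\maketitle

\section{Introduction}

A fully convolutional neural network (FCNN) \cite{long} alternates convolutions
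with an entrywise nonlinearity, and ends with a pooling operation if a scalar
output is wanted. Under periodic boundary conditions each layer commutes with the
shifts of the image, so the network computes a shift invariant function. It is
natural to ask whether this is the only constraint when the depth is free but the
kernels and the number of channels are kept small.

The main theorem of Li, Lin and Shen \cite[Theorem 2.1]{lls} addresses this
question for the ReLU activation and for $L^p$ approximation on compact sets. It
makes three assertions. First, kernels of size two give universal approximation,
with one channel for residual networks and two channels for non-residual ones.
Second, smaller kernels do not. Third, non-residual networks with one channel do
not, whatever the kernel size. Most of their work goes into the first assertion.
They replace the layers by flows of differential equations, sort the coordinates of
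finitely many images by a series of extremal arguments, treat separately the images
fixed by a shift, and finally discretize time.

In this paper, we write down the approximating network directly. It has the form
\[
  \bm x\longmapsto h\big(\bm c\ast Q(\bm x)\big),
\]
where $Q$ and $h$ are scalar functions applied to each entry. The function $Q$
approximately rounds to a lattice. The kernel $\bm c$ is a product of kernels of
size two, and its entries are linearly independent over $\mathbb Q$. Hence, for a
lattice image, each pixel of the convolution determines the entire image as seen
from that pixel, and a table $h$ can assign to it the desired output. Flows,
sorting and time discretization are not needed.

Our results can be summarized as follows. The first assertion is proved in
Sections~\ref{sec:approach} and~\ref{sec:suff}, together with its equivariant
version, and the second in Section~\ref{sec:kernel}. The third cannot be proved as
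stated, because it is false for both of the pooling operations named in \cite{lls}.
In Section~\ref{sec:channel} we prove it for the uniform norm, in a few lines, and
disprove it for $L^p$. The disproof is the only long argument in the paper, and
nothing else depends on it. No proof uses an outside result on neural networks.

\section{Formulation and main results}

We use the setting of \cite{lls}, with indices starting from $0$. Let
$\Gamma=\Z_{n_1}\times\dots\times\Z_{n_d}$, $N=|\Gamma|$ and $\X=\R^\Gamma$, with
the Euclidean inner product and norm. Axes of length one are deleted, so that all
$n_\nu\ge2$. Shifts and convolutions are given by
\[
  [\T_{\bm k}\bm x]_{\bm i}=[\bm x]_{\bm i+\bm k},\qquad
  \bm w\ast\bm x=\sum_{\bm k\in\Gamma}[\bm w]_{\bm k}\T_{\bm k}\bm x,
  \qquad\text{so that}\quad
  [\bm w\ast\bm x]_{\bm i}=\langle\bm w,\T_{\bm i}\bm x\rangle .
\]
A kernel has size at most $\bm\ell$ if it vanishes outside
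$\prod_\nu\{0,\dots,\ell_\nu-1\}$. Scalar functions, in particular
$\sigma(t)=\max(t,0)$, act on tensors entry by entry, and $\bm 1$ is the all-ones
tensor. The layers with $r$ channels form the family
\[
  \mathcal F_{r,\bm\ell}=\Big\{\bm x\mapsto\sum_{i=1}^r
  v_i\,\sigma(\bm w_i\ast\bm x+b_i\bm 1):\
  v_i,b_i\in\R,\ \bm w_i\text{ of size at most }\bm\ell\Big\}.
\]
Let $\eqcnn_{r,\bm\ell}$ consist of the finite compositions of mappings
$\bm f\in\mathcal F_{r,\bm\ell}$, and $\eqrescnn_{r,\bm\ell}$ of the finite
compositions of the residual layers $\id+\bm f$. Fix a \emph{pooling operation},
that is, a Lipschitz function $g:\X\to\R$ invariant under all permutations of the
entries, such as the sum or the maximum. Set
\[
  \cnn_{r,\bm\ell}=g\circ\eqcnn_{r,\bm\ell},\qquad
  \rescnn_{r,\bm\ell}=g\circ\eqrescnn_{r,\bm\ell}.
\]
A subscript $\infty$ removes the corresponding restriction, and $+\,\R$ allows a
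constant to be added to the output.

\begin{definition}[Shift Invariant UAP]
A function $F$ is shift invariant if $F\circ\T_{\bm k}=F$ for all $\bm k$. A family
of such functions has the shift invariant universal approximation property (UAP)
if, for every compact $K\subset\X$ and $1\le p<\infty$, its closure in $L^p(K)$
contains every shift invariant $F\in L^p_{\mathrm{loc}}(\X)$.
\end{definition}

It is enough to consider cubes $K=[-R,R]^\Gamma$ and continuous $F$, since a
continuous approximation of $F$ on a cube can be averaged over the shifts.

\begin{theorem}[Universal Approximation Property of $\cnn$]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $g(\X)=\R$ and $\bm\ell\ge\bm2$. Then $\rescnn_{r,\bm\ell}$ has the shift
invariant UAP for every $r\ge1$, and $\cnn_{r,\bm\ell}$ has it for every $r\ge2$.
\item Let $\min_\nu\ell_\nu=1$. In the case $N=2$, assume that $g$ is nondecreasing
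in each entry. Then both $\rescnn_{\infty,\bm\ell}+\R$ and
$\cnn_{\infty,\bm\ell}+\R$ fail to have the shift invariant UAP.
\item Let $t\mapsto g(t\bm1)$ be monotone. Then the shift invariant function
$|\bm x|$ is not a \emph{uniform} limit on $[-1,1]^\Gamma$ of members of
$\cnn_{1,\bm\infty}+\R$.
\end{enumerate}
\end{theorem}

The sum and the maximum satisfy all of these hypotheses. Parts (1) and (2) are the
first two assertions of \cite[Theorem 2.1]{lls}. The conditions on $g$ in them are
not displayed in that statement, but they cannot be omitted. Surjectivity is
assumed in \cite[Proposition 2.1]{lls}, and without it some constant function is
out of reach. For the case $N=2$, see Remark~\ref{rmk:two}. The third assertion in
\cite{lls} is that $\cnn_{1,\bm\infty}+\R$ lacks the UAP in $L^p$. The change of
norm in part (3) is forced by the following result.

\begin{theorem}[One Channel Suffices in $L^p$]\label{thm:one}
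Let $g$ be the sum or the maximum. Then $\cnn_{1,\bm\infty}+\R$ has the shift
invariant UAP, for all data dimensions with $N\ge2$.
\end{theorem}

\subsection{Comparison with previous work}

The only earlier proof of Theorem~\ref{thm:main}(1) that we know is the one in
\cite{lls}, which builds on \cite{llsflow,llsinv}. That method also treats
continuous-time models and other activations. These lie outside the main theorem of
\cite{lls}, and we do not treat them. The later criterion of Cheng, Lin, Shen and
Li \cite{cheng} assumes at least two features at each position, whereas here the
state has one. Hwang and Kang \cite{hwang} use zero padding and more channels. The
two-channel lower bound is still quoted in recent work \cite{stier}, and we are not
aware of a previous correction. We draw on the following ideas.
\begin{itemize}
\item[-] The scheme of quantization, contextual encoding and table lookup was used
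for transformers by Yun et al.\ \cite{yun}; see also the coding scheme of Park et
al.\ \cite{park}. Our observation is that for shifts the encoding can be one linear
map, independent of the target and of the accuracy.
\item[-] Scalar constructions close to Lemma~\ref{lem:scalar} appear in
\cite{linjeg,llsflow}. Products of short filters are central in Zhou \cite{zhou}.
Encoding by rationally independent weights is familiar from work on Kolmogorov's
superposition theorem \cite{sprecher}.
\item[-] The passage from residual layers to two channels by a large bias, and the
use of an extra symmetry against thin kernels, come from \cite{lls}. Both are
proved again here.
\item[-] Theorem~\ref{thm:one} is a convolutional counterpart of the theorem of
Kim, Min and Park \cite{kim} that fully connected ReLU networks of width $N\ge2$
approximate scalar functions on $[0,1]^N$ in $L^p$. We borrow their plan of
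removing small caps of the domain by projections. They choose the direction of each
projection freely. With convolutions the direction is dictated by the hyperplane,
and Lemma~\ref{lem:plane} overcomes this.
\end{itemize}

\subsection{Universal approximation property for equivariant neural networks}

A mapping into $\X$ is \emph{shift equivariant} if it commutes with all shifts. The
shift equivariant UAP is defined as above, with such mappings as targets.

\begin{theorem}\label{thm:eq}
For $\bm\ell\ge\bm2$, the families $\eqrescnn_{r,\bm\ell}$ with $r\ge1$ and
$\eqcnn_{r,\bm\ell}$ with $r\ge2$ have the shift equivariant UAP.
\end{theorem}

\subsection{The quantization approach}\label{sec:approach}

Write $Q_\delta(t)=\delta\lfloor t/\delta\rfloor$. Theorems~\ref{thm:main}(1)
and~\ref{thm:eq} follow from one statement, which is proved in
Section~\ref{sec:suff}.

\begin{proposition}\label{prop:core}
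Let $K$ be a cube $[-R,R]^\Gamma$, let $\delta>0$, and let
$\bm Y:\delta\Z^\Gamma\to\X$ be shift equivariant. Then $\bm Y\circ Q_\delta$ is
the almost everywhere limit on $K$ of a sequence in $\eqrescnn_{1,\bm2}$ that is
uniformly bounded on $K$. The same holds for $\eqcnn_{2,\bm2}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:eq} and of the first part of
Theorem~\ref{thm:main}]
The families increase with $r$ and $\bm\ell$. By Proposition~\ref{prop:core} and
dominated convergence, they approximate $\bm Y\circ Q_\delta$, or
$g\circ\bm Y\circ Q_\delta$ after pooling, in $L^p(K)$. For a continuous
equivariant target, take $\bm Y$ to be the target itself and let $\delta\to0$.

Now let $F$ be continuous and invariant. From each shift orbit of lattice tensors
with distinct entries pick one $\bm z$, choose $\bm y$ with $g(\bm y)=F(\bm z)$,
and put $\bm Y(\T_{\bm k}\bm z)=\T_{\bm k}\bm y$. Put $\bm Y=\bm0$ on the rest of
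the lattice. Then $g(\bm Y(Q_\delta\bm x))$ equals $F(Q_\delta\bm x)$ if
$Q_\delta\bm x$ has distinct entries, and $g(\bm0)$ otherwise. As $\delta\to0$,
this stays bounded on $K$ and tends to $F(\bm x)$ whenever $\bm x$ has distinct
entries. Hence it tends to $F$ in $L^p(K)$.
\end{proof}

\section{Sufficiency Results}\label{sec:suff}

Let $\Scal$ be the set of finite compositions of the scalar functions
\[
  t\mapsto t+b\quad\text{(translations)},\qquad
  t\mapsto t+v\,\sigma(t-a)\quad\text{(bends at $a$)}.
\]
Applied entrywise, each of these is a residual layer with one channel; for a
translation, write $b=b\,\sigma(0\cdot t+1)$.

\begin{lemma}\label{lem:scalar}
\leavevmode
\begin{enumerate}
\item Every real function on a finite subset of $\R$ extends to a member of
$\Scal$.
\item On a compact interval, $Q_\delta$ is the almost everywhere limit of a
uniformly bounded sequence in $\Scal$.
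\end{enumerate}
\end{lemma}

\begin{proof}
(1) Translate the given points until they all exceed all the prescribed values. A
bend just below the largest point sends it to its prescribed value and fixes the
others. Repeat with the largest remaining point. The points already placed lie
below every later bend, so they do not move again.

(2) Replace each jump of $Q_\delta$ by a ramp of width $\delta/j$, and add $t/j$.
These functions tend to $Q_\delta$ boundedly and almost everywhere as $j\to\infty$.
Each is continuous, piecewise linear and strictly increasing, and any such $f$
agrees on the interval with a member of $\Scal$. Indeed, match the value at the
left endpoint by a translation, and then correct the slopes from left to right. On
the piece starting at $t_i$, composing with a bend at $f(t_i)$ multiplies the slope
by any desired positive factor and leaves the earlier pieces unchanged.
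\end{proof}

\begin{lemma}\label{lem:code}
There is a kernel $\bm c$ such that $\bm z\mapsto\langle\bm c,\bm z\rangle$ is
injective on every lattice $\delta\Z^\Gamma$, and $\bm x\mapsto\bm c\ast\bm x$
agrees on any compact set with a member of $\eqrescnn_{1,\bm2}$.
\end{lemma}

\begin{proof}
Let $S_\nu$ be the unit shift along the $\nu$th axis, and let
$\lambda_1,\dots,\lambda_d\in\R$ be algebraically independent over $\mathbb Q$. By
the binomial theorem,
\[
  \prod_{\nu=1}^d(\id+\lambda_\nu S_\nu)^{n_\nu-1}\bm x=\bm c\ast\bm x,\qquad
  [\bm c]_{\bm k}=\prod_{\nu=1}^d\binom{n_\nu-1}{k_\nu}\lambda_\nu^{k_\nu}
  \quad(0\le k_\nu<n_\nu).
\]
The entries of $\bm c$ are nonzero integer multiples of distinct monomials. They
are therefore linearly independent over $\mathbb Q$, which gives the injectivity.
On a compact set, the factor $\id+\lambda_\nu S_\nu$ is the residual layer
$\bm x+\lambda_\nu\sigma(S_\nu\bm x+b\bm1)$ with $b$ large, followed by the
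translation by $-\lambda_\nu b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The set $Q_\delta(K)$ is finite and invariant under shifts. By
Lemmas~\ref{lem:code} and~\ref{lem:scalar}(1), there is $h\in\Scal$ with
$h(\langle\bm c,\bm z\rangle)=[\bm Y(\bm z)]_{\bm0}$ for all
$\bm z\in Q_\delta(K)$. For these $\bm z$ and every $\bm i$,
\[
  [h(\bm c\ast\bm z)]_{\bm i}=h(\langle\bm c,\T_{\bm i}\bm z\rangle)
  =[\bm Y(\T_{\bm i}\bm z)]_{\bm0}=[\bm Y(\bm z)]_{\bm i}.
\]
Thus $\bm Y(Q_\delta\bm x)=h(\bm c\ast Q_\delta\bm x)$ on $K$. Since $h$ is
continuous, replacing $Q_\delta$ on the right by the sequence of
Lemma~\ref{lem:scalar}(2) gives the required residual networks.

For the non-residual case, consider a layer
$\bm f(\bm x)=\bm x+v\sigma(\bm w\ast\bm x+b\bm1)$ on a compact set. For large $C$
it is the composition of two members of $\mathcal F_{2,\bm2}$:
\[
  \bm y=\sigma(\bm x+C\bm1)+v\sigma(\bm w\ast\bm x+b\bm1)=\bm f(\bm x)+C\bm1,
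  \qquad \sigma(\bm y)-\sigma(C\bm1)=\bm f(\bm x).
\]
Apply this to each layer in turn.
\end{proof}

This completes the proof of universal approximation.

\section{Sharpness Results}

\subsection{Sharpness of the kernel size requirement}\label{sec:kernel}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Assume $\ell_1=1$, and let $G$ belong to either family. Divide a tensor into slices
according to its first index. Each layer applies one and the same map to every
slice, and this map commutes with the shifts of a slice.

Let $N\ge3$. If $d=1$, let $\tau$ exchange two entries. If $d\ge2$, let $\tau$
shift one slice by one step and leave the others in place. Then $\tau$ commutes
with every layer, so $G\circ\tau=G$. It moves some indices and fixes others, so it
is not a shift. Take $\bm x^0\in(-1,1)^\Gamma$ with distinct entries, and let
$F(\bm x)=\min_{\bm k}|\bm x-\T_{\bm k}\bm x^0|$. This function is continuous and
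shift invariant, and $F(\bm x^0)=0<F(\tau\bm x^0)$. On $K=[-1,1]^\Gamma$ we obtain
a lower bound independent of $G$:
\[
  2\|F-G\|_{L^p(K)}\ge\|F-F\circ\tau\|_{L^p(K)}>0 .
\]

Let $N=2$. Then $G(a,b)=g(\psi(a),\psi(b))+\text{const}$ for a scalar function
$\psi$. Take $F(a,b)=ab$ and $a,b\in[1,2]$. Comparing $\psi(a)$ with $\psi(-a)$
shows that $G(a,b)\le G(-a,b)$ or $G(-a,-b)\le G(a,-b)$. So $|F-G|\ge1$ at one of
the four points $(\pm a,\pm b)$, and $\|F-G\|_{L^p([-2,2]^2)}\ge1$.
\end{proof}

\begin{remark}\label{rmk:two}
For $N=2$ some condition on $g$ is needed, since the pooling alone can contain all
targets. Let $F_j$ be compactly supported symmetric Lipschitz functions, dense
among the continuous symmetric functions on $\R^2$ for locally uniform convergence.
Let $K_j=[-R_j,R_j]^2$ contain the support of $F_j$, with $R_j\to\infty$. Choose
$L_j>\operatorname{Lip}F_j$, and then $b_j$ so that the squares $L_jK_j+b_j\bm1$
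are at mutual distance at least $1$. Then
$g(\bm y)=\sum_jF_j((\bm y-b_j\bm1)/L_j)$ is a surjective pooling operation with
$g(L_j\bm x+b_j\bm1)=F_j(\bm x)$ on $K_j$. For this $g$, kernels of size one are
universal.
\end{remark}

\subsection{The channel number requirement}\label{sec:channel}

\begin{proof}[Proof of the third part of Theorem~\ref{thm:main}]
A layer with one channel sends $t\bm1$ to $v\sigma(at+b)\bm1$ for some $v,a,b$.
Hence $G(t\bm1)$ is monotone in $t$ for every $G\in\cnn_{1,\bm\infty}+\R$. It
therefore differs from $|t\bm1|$ by at least $\sqrt N/2$ at one of $t=-1,0,1$.
\end{proof}

Theorem~\ref{thm:main} is now proved. The last obstruction lies on a line, which
the $L^p$ norm does not see. The argument for $L^p$ in \cite[Section 4.2]{lls}
rests on the claim that the gradient of a one-channel network takes, almost
everywhere, at most one nonzero value. However, the one-layer network
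$\sum_{\bm i}\sigma([\bm x]_{\bm i})$ has a different gradient on each of the $2^N$
orthants. The rest of this section proves Theorem~\ref{thm:one}, which shows that
the gap cannot be filled.

We begin with a planar model of one layer. Put $\mu=N-1$. A \emph{line} is an affine
function $\gamma:\R\to\R$ of slope $\kappa\ne0$, identified with its graph. The
\emph{cut} along $\gamma$ is the map
\begin{equation}\label{eq:cut}
  (s,y)\longmapsto\Big(s+\frac{t}{N\kappa},\ y-\frac{\mu t}{N}\Big),\qquad
  t=\sigma\big(y-\gamma(s)\big).
\end{equation}
It fixes the points on or below $\gamma$ and moves the other points onto $\gamma$.
It preserves $y+\mu\gamma(s)$ and never increases $y$. We call it \emph{admissible}
if $\gamma\ge0$ on $[0,1]$. If two lines of slopes $\kappa$ and $\kappa'$ meet at
$s=a$, the cut along the second acts on the points of the first by
\begin{equation}\label{eq:bend}
  s\longmapsto s+\frac{\sigma\big((\kappa-\kappa')(s-a)\big)}{N\kappa'} .
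\end{equation}

\begin{lemma}\label{lem:free}
Let $h\in\Scal$. For every compact $B\subset\R^2$ and $\varepsilon>0$, some
composition of cuts sends each $(s,y)\in B$ to a point with abscissa within
$\varepsilon$ of $h(s)$.
\end{lemma}

\begin{proof}
The class of continuous $h$ with this property is closed under composition and
locally uniform limits. Consider the line $\kappa(s-b)$, where $b$ is to the right
of $B$ and $\kappa\to+\infty$, or $b$ is to the left of $B$ and
$\kappa\to-\infty$. Eventually its cut moves all of $B$ onto the line, and the new
abscissa tends uniformly to $(\mu s+b)/N$. Given $\beta\in\R$, do this twice: first
with $|b_1|$ large, and then with $b_2=N\beta-\mu b_1/N$, which lies on the
opposite side. The abscissa is now close to $\omega s+\beta$, where
$\omega=(\mu/N)^2$. The points lie on a line whose slope $\kappa$ has whichever
sign we wish.

For $v\ne0,-1/N$, put $\kappa'=\kappa/(1+Nv)$, and choose that sign so that
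$\kappa>\kappa'$. By \eqref{eq:bend}, a third cut performs the bend
$s+v\sigma(s-a)$, with $a$ arbitrary. Taking limits in $v$, we see that the class
contains every continuous piecewise linear function with one breakpoint and slope
$\omega$ to its left. Sending the breakpoint to $-\infty$ gives all affine
functions, and composing gives all of $\Scal$.
\end{proof}

The next lemma obtains a similar conclusion from admissible cuts, at the cost of a
small exceptional set.

\begin{lemma}\label{lem:plane}
Let $f:[0,1]\to\R$ be continuous and $\varepsilon>0$. Some composition of
admissible cuts sends every $(s,y)\in[0,1]^2$, outside a set of area less than
$\varepsilon$, to a point $(s',y')$ with $|s'-f(s)|<\varepsilon$ and
$0<y'<\varepsilon$.
\end{lemma}

\begin{proof}
We lower a concave polygon through the square in small steps. The points slide
along it, and a fractional part records how many corners each of them passes.

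\smallskip\noindent\textbf{Step 1 (the cuts).}
Fix $0<\alpha<\min(\varepsilon,1)/5$ and a large integer $M$, to be specified in
Step 3 in terms of $f,\varepsilon,\alpha$ only. Let $q$ be the reciprocal of a
positive integer, with
\[
  (N+2)q\le\alpha,\qquad q^{-1}-1\ge N^M/\alpha,
\]
and put $\rho=(1+\mu q)/N\in[1/N,3/4]$. Let $s_k=k/M$. Define lines
$\gamma_1,\dots,\gamma_M$ of slopes $q,q^2,\dots,q^M$ by $\gamma_1(0)=0$ and
$\gamma_{k+1}(s_k)=\gamma_k(s_k)$, and put $H_k=\gamma_k(s_k)\le q$. These lines
are nonnegative on $[0,1]$, and $\gamma_k$ is strictly the lowest on
$(s_{k-1},s_k)$. Choose a small $D>0$ such that the rational numbers
$1,q,H_1,\dots,H_M$ lie in $D\Z$. For $c=1,1-D,\dots,q$ in turn, perform
\emph{round $c$}: cut along $\gamma_1+c,\dots,\gamma_M+c$, in this order. All these
cuts are admissible.

Call a starting point $(s,y)$ \emph{good} if $y\ge\alpha$ and, for some $i$,
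\[
  s_{i-1}+\frac\alpha M\le s\le s_i-\frac\alpha M,\qquad
  y+\mu\gamma_i(s)=Z+\theta D\quad\text{with } Z\in D\Z,\ \alpha\le\theta<1 .
\]
The other points of the square have area at most $4\alpha$. We take $D$ so small
that $D/q^M<\alpha/M$, and that $\gamma_j(s)\ge\gamma_i(s)+D$ at every good point
for all $j\ne i$.

\smallskip\noindent\textbf{Step 2 (the motion of a good point).}
Under these cuts $s$ never decreases and $y$ never increases. So during round $c$
the point is on or below all the lines $\gamma_k+c+D$. Consequently,
\begin{equation}\label{eq:idle}
  \text{the cut along $\gamma_j+c$ does nothing if
  $\gamma_j(s)\ge\gamma_k(s)+D$ for some $k$.}
\end{equation}
Put $\theta_k=\rho^{k-i}\theta$. Say that the point is in \emph{state $k$} if it
has just been moved onto a line $\gamma_k+c$ and
\begin{equation}\label{eq:state}
  N\gamma_k(s)+c=y+\mu\gamma_k(s)=Z+\theta_kD,\qquad
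  \gamma_j(s)\ge\gamma_k(s)+D\quad(j<k).
\end{equation}
The inequalities persist as $s$ increases, so the cuts with $j<k$ never act again.
A good point does move, because $y>2q$ at the start. By \eqref{eq:idle}, its first
move is onto a line $\gamma_i+c$. This move increases $s$ by at most $D/(Nq^i)$, so
the point enters state $i$ with $s<s_i$.

Suppose it enters state $k<M$ with $s\le s_k$. As long as $s\le s_k$, the rest of
the round does nothing, since $\gamma_j(s)\ge\gamma_k(s)$ for $j>k$, and the next
round puts the point in state $k$ again. By \eqref{eq:state}, $s$ first exceeds
$s_k$ in round $c=Z-NH_k$. This round takes place, as $Z-NH_k\ge\alpha-D-Nq\ge q$.
At that moment
\[
  y-c=\gamma_k(s)=H_k+\frac{\theta_kD}{N},\qquad
  \gamma_{k+1}(s)=H_k+\frac{q\theta_kD}{N}.
\]
So the point is above $\gamma_{k+1}+c$, and
$y+\mu\gamma_{k+1}(s)=Z+\rho\theta_kD$. The next cut preserves this quantity and
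moves the point to where $\gamma_{k+1}(s)=H_k+\theta_{k+1}D/N$. There $s<s_{k+1}$,
because $H_{k+1}\ge H_k+D$, and
\[
  \gamma_k(s)-\gamma_{k+1}(s)=(q^{-1}-1)\,\theta_{k+1}D/N\ge D .
\]
Thus the point enters state $k+1$. By induction it finishes on $\gamma_M+q$, at an
abscissa $s^*>0$ with
\begin{equation}\label{eq:final}
  N\gamma_M(s^*)+q=Z+\rho^{M-i}\theta D .
\end{equation}

\smallskip\noindent\textbf{Step 3 (recovering the starting abscissa).}
By \eqref{eq:final}, the fractional part of $N\gamma_M(s^*)/D$ is
$\phi=\rho^{M-i}\theta$. The starting abscissa $s$ therefore satisfies
\[
  \Big|\,s-\Big(1-\frac{\log\phi}{M\log\rho}\Big)\Big|
  \le\frac1M\Big(1+\frac{\log\alpha}{\log(3/4)}\Big).
\]
For large $M$, uniform continuity of $f$ gives a bounded Borel function $f^*$ with
$|f^*(s^*)-f(s)|<\varepsilon/3$ at all good points. The values $s^*$ lie in a
bounded interval $[0,S]$. Their distribution is absolutely continuous, since for
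fixed $s$ they are piecewise affine in $y$ with nonzero slope. On $[0,S]$,
functions of $Q_\delta$ approximate $f^*$ in measure as $\delta\to0$, and by
Lemma~\ref{lem:scalar} so do members of $\Scal$. After discarding a further set of
area $\alpha$, we thus have $h\in\Scal$ with $|h(s^*)-f(s)|<2\varepsilon/3$.

\smallskip\noindent\textbf{Step 4 (applying $h$ by admissible cuts).}
The line $\gamma_M+q$ has slope $\kappa=q^M$ and passes through a point $(0,y_0)$
with $q\le y_0\le2q$. For $\lambda>0$, cut along the two lines through this point
of slopes
\[
  \kappa'=-\frac{\kappa}{\mu+N\lambda},\qquad
  \kappa''=-\frac{\kappa'}{\mu+N/\lambda}>0 .
\]
Both cuts are admissible, since $|\kappa'|\le q$. By \eqref{eq:bend} they multiply
the abscissa by $-\lambda$ and then by $-1/\lambda$. The good points are now at
$(s^*,y_0+\kappa''s^*)$, and $\kappa''\to0$ as $\lambda\to0$.

Take the cuts given by Lemma~\ref{lem:free} for $h$, the segment
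$\{(s,s):0\le s\le S\}$ and the tolerance $\varepsilon/3$. They do not depend on
$\lambda$. The substitution $y\mapsto y_0+\kappa''y$ conjugates the cut along
$\gamma$ to the cut along $y_0+\kappa''\gamma$. For small $\lambda$, the conjugated
cuts are admissible and leave the good points at heights in
$(0,3q)\subset(0,\varepsilon)$. Applying them finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write $\bm x=s\bm1+\bm u$, where $s=s(\bm x)$ is the mean of the entries and
$\bm u$ lies in the space $\X_0$ of tensors with mean zero. Let $\bm e$ have entry
$1$ at index $\bm0$ and $0$ elsewhere. Let $\Ncal$ consist of the compositions of
$\sigma$ and the maps $\bm x\mapsto\bm w\ast\bm x+b\bm1$. The latter are exactly
the affine maps commuting with all shifts, so their inverses, when they exist, have
the same form.

\smallskip\noindent\textbf{Step 1 (reduction).}
On a compact set, a member of $\Ncal$ plus a large multiple of $\bm1$ agrees with a
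member of $\eqcnn_{1,\bm\infty}$. Also $g(t\bm1)=t\,g(\bm1)$ with $g(\bm1)>0$. So
it suffices to approximate $F\bm1$, for continuous invariant $F$, by members of
$\Ncal$ with values in $\R\bm1$. After affine changes of the argument and of the
value, we may work on
\[
  \Omega=\{s\bm1+\bm u:\ 1/2\le s\le1,\ |\bm u|\le1\}
\]
and assume $1/3\le F\le2/3$ there. The map $\bm x\mapsto s(\bm x)\bm1$ and the
truncation $1-\sigma(1-\sigma(\cdot))$ to $[0,1]$ belong to $\Ncal$. Hence it is
enough to find $\bm\Phi\in\Ncal$ and $\beta>0$ such that $s(\bm\Phi(\bm x))/\beta$
is as close as we wish to $F(\bm x)$ in measure on $\Omega$.

\smallskip\noindent\textbf{Step 2 (small caps).}
For small $\zeta>0$, the shift invariant set
\[
  U=\{\bm u\in\X_0:\ |\bm u|\le1,\ |\bm u-\T_{\bm k}\bm u|\ge\zeta
  \text{ for all }\bm k\ne\bm0\}
\]
omits an arbitrarily small part of the unit ball of $\X_0$. Fix $\zeta$ and let
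$\eta>0$ be small. Choose $\bm a_1,\dots,\bm a_J\in\X_0$ with
$1\ge|\bm a_1|\ge\dots\ge|\bm a_J|$, such that the $\eta$-balls around them meet
$U$ and cover $U$, and such that each $\bm u\mapsto\bm a_j\ast\bm u$ is invertible
on $\X_0$. The last condition holds on a dense set, because the determinant is a
polynomial in the kernel and equals $1$ at $\bm e-\bm1/N$. Put
$b_j=|\bm a_j|^2-2\eta$. This is positive for small $\eta$, as
$|\bm a_j|\ge\zeta/2-\eta$.

If $|\bm u-\bm a_m|\le\eta$, then $\langle\bm a_m,\bm u\rangle>b_m$. So for
$\bm u\in U$ there is a first index $j=j(\bm u)\le m$ for which some entry of
$\bm a_j\ast\bm u$ exceeds $b_j$, and $|\bm a_j|\ge|\bm u|-\eta$. The shifts of the
sets
\[
  E_j=\{\bm u\in U:\ j(\bm u)=j,\ \langle\bm a_j,\bm u\rangle>b_j\}
\]
cover $U$. For $\bm u\in E_j$, $\bm k\ne\bm0$ and small $\eta$,
\begin{equation}\label{eq:cap}
\begin{gathered}
  0<\langle\bm a_j,\bm u\rangle-b_j\le3\eta\le1,\qquad
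  |\bm u-\bm a_j|^2\le|\bm u|^2-|\bm a_j|^2+4\eta\le6\eta,\\
  \langle\bm a_j,\bm u-\T_{\bm k}\bm u\rangle
  \ge\tfrac12|\bm u-\T_{\bm k}\bm u|^2-2\sqrt{6\eta}\ge7\eta .
\end{gathered}
\end{equation}

\smallskip\noindent\textbf{Step 3 (lifting the cuts).}
Fix $j$, and note that $\bm a_j\ast\bm x=\bm a_j\ast\bm u\in\X_0$. Define the
height and the gap of $\bm x$ by
\[
  y=[\bm a_j\ast\bm x]_{\bm0}-b_j,\qquad
  \Delta=[\bm a_j\ast\bm x]_{\bm0}-\max_{\bm k\ne\bm0}[\bm a_j\ast\bm x]_{\bm k}.
\]
For a line $\gamma$ of slope $\kappa$, the affine map
$A\bm x=(\gamma(s)+b_j)\bm1-\bm a_j\ast\bm x$ is invertible. We call
$A^{-1}\circ\sigma\circ A\in\Ncal$ the \emph{lifted cut}. If the cut is admissible,
its lift fixes every $\bm x$ with $0\le s\le1$ and $\bm a_j\ast\bm x\le b_j\bm1$.

If $t=\sigma(y-\gamma(s))\le\Delta$, then $\sigma(A\bm x)=A\bm x+t\bm e$. The
lifted cut then adds $t/(N\kappa)$ to $s$ and $t(\bm1/N-\bm e)$ to
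$\bm a_j\ast\bm x$. So it acts on $(s,y)$ by \eqref{eq:cut} and lowers $\Delta$ by
$t$. Now let $\bm u\in E_j$, and consider planar cuts after which the height is
still positive. By \eqref{eq:cap}, their values of $t$ add up to at most
$3\eta N/\mu\le6\eta$, while $\Delta\ge7\eta$ at the start. By induction, the
lifted cuts follow the planar ones throughout and end with $\Delta\ge\eta$.

\smallskip\noindent\textbf{Step 4 (storing the values near the origin).}
For $\lambda_j>0$ put
\[
  W_j\bm x=\lambda_js\bm1+\bm a_j\ast\bm x,\qquad
  \bm\xi_j=N\lambda_jW_j^{-1}\bm e,\qquad\text{so that } s(\bm\xi_j)=1 .
\]
Choose $\lambda_1,\dots,\lambda_J$ successively, so large that $W_j\bm x\ge\bm0$
for $\bm x\in\Omega$ and for $\bm x=\bm\xi_i$ with $i<j$. Then choose $0<\beta\le1$
such that $\beta\,\bm a_j\ast\bm\xi_i\le b_j\bm1$ and $N\lambda_j\beta\le\eta$ for
all $i,j$. Apply Lemma~\ref{lem:plane}, with a tolerance $\varepsilon$ chosen last,
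to
\[
  f_j(s)=N\beta F(s\bm1+\bm a_j)-b_j/\lambda_j .
\]
Let $\bm\Phi_j$ consist of the lifts of the resulting cuts, followed by
$W_j^{-1}\circ\sigma\circ W_j$. By these choices, $\bm\Phi_j$ fixes the points of
$\Omega$ with $\bm u\in U$ and $j(\bm u)>j$. It also fixes $\tau\bm\xi_i$ for $i<j$
and $0\le\tau\le\beta$.

Let $\bm x\in\Omega$ with $\bm u\in E_j$, and suppose that $(s,y)$ is not in the
exceptional set of Lemma~\ref{lem:plane}. This excludes a set of $\bm x$ of measure
$O(\varepsilon)$, since $\bm x\mapsto(s,y)$ is affine and onto $\R^2$. After the
lifted cuts we reach a point $\bm x'$ with
\[
  [W_j\bm x']_{\bm0}=\lambda_js'+y'+b_j=N\lambda_j\tau,\qquad\text{where}\quad
  \tau=\beta F(s\bm1+\bm a_j)+O(\varepsilon).
\]
For small $\varepsilon$ we have $0<\tau<\beta$. The other entries of $W_j\bm x'$
are then at most $N\lambda_j\beta-\eta\le0$, so $\bm\Phi_j(\bm x)=\tau\bm\xi_j$.
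The earlier stages fix $\bm x$, and the later ones fix $\tau\bm\xi_j$. Hence
$\bm\Phi=\bm\Phi_J\circ\dots\circ\bm\Phi_1$ satisfies
\[
  s(\bm\Phi(\bm x))/\beta=F(s\bm1+\bm a_j)+O(\varepsilon),\qquad
  |s\bm1+\bm a_j-\bm x|\le\sqrt{6\eta}.
\]
So $s(\bm\Phi(\bm x))/\beta$ is close to $F(\bm x)$, and by invariance the same
holds at all shifts of $\bm x$. Taking $\zeta$, then $\eta$, then $\varepsilon$
small gives the approximation in measure required in Step 1.
\end{proof}

\section{Conclusion}

Universal approximation by narrow ReLU FCNNs follows from two elementary facts.
Scalar residual layers can round and can interpolate, and a product of kernels of
size two can store a lattice image in each of its pixels. The kernel size cannot be
reduced, so the first two assertions of \cite[Theorem 2.1]{lls} hold, under the
conditions on the pooling recorded in Theorem~\ref{thm:main}. For sum and max
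pooling, the third holds in the uniform norm and fails in $L^p$.

Two questions remain. The one-channel networks of Theorem~\ref{thm:one} use kernels
of full size, and we do not know whether one channel and kernels of size two
suffice together without residual connections. We also leave open whether one
channel gives the shift equivariant UAP.

\end{document}
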